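\documentclass{llncs}
\usepackage{amsmath,amssymb}
\spnewtheorem{Algorithm}{Algorithm}{\bfseries}{\rmfamily}
\newcommand{\Lock}{\mathrm{Lock}}
\newcommand{\Vote}{\mathrm{Vote}}
\newcommand{\Solve}{\mathrm{Solve}}
\newcommand{\Refine}{\mathrm{Refine}}
\newcommand{\sel}{\mathit{sel}}

\title{Tight Black-Box Bounds for $\mu$-Calculus Model Checking on Control-Flow Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Control-flow graphs of structured programs have DAG-width at most three, and parity games can now be solved in polynomial time. One may therefore hope for a model checker that is almost linear in the program and polynomial in the formula. We show that none exists in the black-box model, where an algorithm can evaluate the monotone equations at a program point but cannot inspect them. For $n$ program points, $m$ Boolean variables per point and any fixed number $d\ge2$ of alternating fixpoint levels, the number of evaluations needed is $\min\{nm^d,n^2m^2\}$, up to polylogarithmic factors. The lower bound holds for randomized algorithms. The upper bound is deterministic and holds for all reducible flow graphs of out-degree at most two. If $d$ is unbounded, a bound $n^{2-\varepsilon}\varphi(m)$ forces $\varphi(m)\ge 2^{\Omega(m^{\varepsilon/3})}$. The lower bounds do not cover algorithms that exploit the syntax of the formula.
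\end{abstract}

\section{Introduction}

A standard way to verify a program is to write the desired property in the modal $\mu$-calculus and evaluate it on the control-flow graph. Three numbers govern the cost: the number $n$ of program points, the size $m$ of the formula, and the number $d$ of alternating levels of least and greatest fixpoints. Programs are large, so the dependence on $n$ matters most.

One line of work exploits the graph. Structured (goto-free) programs have bounded treewidth~\cite{Thorup}, so the algorithms of Obdr\v{z}\'alek~\cite{Obd} and of Fearnley and Schewe~\cite{FS} take time linear in $n$, but exponential in $m$. Biedl, Fischmeister and Kumar~\cite{BFK} proved that the DAG-width is at most three and built a decomposition of linear size. This lowers the exponential factor but makes the time quadratic in $n$. They asked whether control-flow graphs allow faster algorithms.

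A second line ignores the graph and attacks the dependence on $d$. With $N=nm$, plain iteration takes about $N^d$ steps~\cite{EL}. The exponent was halved by Long et al.~\cite{Long} and made logarithmic by Calude et al.~\cite{Calude}. The problem is now known to be polynomial; see Comin~\cite{Comin}, who derives explicit bounds from a search procedure due to OpenAI. For $d\ge2$ all these bounds are at least quadratic in $n$. Can the two lines be combined into an algorithm that is almost linear in $n$ and polynomial in $m$ and $d$?

The second line has a standard abstraction, the \emph{black-box model}~\cite{Long,Parys,ANP}, in which the equations are monotone functions that can only be evaluated. Quasi-polynomially many~\cite{HS,ANP}, and in fact polynomially many~\cite{Poly}, evaluations suffice. The best lower bound we know of for unrestricted algorithms is the $\Omega(N^2/\log N)$ bound of Parys~\cite{Parys}. It lets every variable depend on every other one, which in our terms is the case of a single program point.

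\paragraph{Contribution}
We settle the question in the black-box model, charging one query for evaluating the equations at one program point. For every fixed $d\ge2$, the query complexity on structured programs is
\[
\min\{\,n\,m^d,\ n^2m^2\,\}
\]
up to polylogarithmic factors (Theorem~\ref{thm:main}). We draw three conclusions about black-box algorithms.
\begin{itemize}
\item An algorithm that is almost linear in $n$ must pay $m^{d-o(1)}$. This is the exponent of plain iteration, so none of its later improvements can be kept.
\item For $n\le m^{d-2}$, structured programs are as hard as arbitrary digraphs of out-degree two, up to polylogarithmic factors. Small width helps only beyond this threshold.
\item For unbounded $d$, the same construction rules out $n^{2-\varepsilon}\,2^{m^{o(1)}}$ queries for every $\varepsilon>0$ (Corollary~\ref{cor:price}).
\end{itemize}
The main work is the lower bound. It is unconditional and uses only \texttt{while}, \texttt{if} and sequencing. Its core is a loop with $g$ branches that adds one fixpoint level and multiplies the cost by almost $g^2$. The matching upper bounds are simpler, and one of them follows from~\cite{HS}.

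\paragraph{Outline}
Section~\ref{sec:prelim} defines the model. Section~\ref{sec:lower} constructs and analyses the hard programs. Section~\ref{sec:upper} gives the algorithms and combines the bounds, and Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

Logarithms are binary, and $[k]=\{1,\dots,k\}$. We identify Boolean vectors with sets and write $\bot$ and $\top$ for the all-zero and all-one vectors.

\subsection{Control-Flow Graphs}

A control-flow graph has a vertex for each atomic statement and each test, and two vertices \texttt{start} and \texttt{stop}. Its edges are the possible transfers of control. We assume that all vertices are reachable from \texttt{start} and that tests are binary, so out-degrees are at most two.

A vertex $u$ \emph{dominates} $v$ if it lies on all paths from \texttt{start} to $v$. The dominators of a vertex are linearly ordered by dominance. A flow graph is \emph{reducible} if each strongly connected subgraph contains a vertex that dominates all its vertices. The control-flow graphs of structured programs are reducible~\cite{HU}.

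\subsection{Equation Systems}

\begin{definition}
In a \emph{system} of \emph{width} $m$ and \emph{depth} $d$ on a digraph $G$, every vertex owns at most $m$ Boolean variables. Every variable has a \emph{level} in $[d]$, and the levels alternate between the types $\mu$ and $\nu$. Every vertex $v$ has a monotone \emph{transfer function} $f_v$, which computes new values for the variables of $v$ from the variables of $v$ and of its successors.
\end{definition}

Let $F$ be the joint map of all $f_v$. To \emph{freeze} a variable is to replace it by a constant and drop its equation. The \emph{solution} is defined by induction on $d$. Consider the map that takes values for level $d$, freezes them, solves the lower levels, and returns the level-$d$ part of $F$. Level $d$ receives the least (type $\mu$) or greatest (type $\nu$) fixpoint of this map. The lower levels are then solved with these values frozen.

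A $\mu$-calculus formula with $m$ subformulas gives a system of width $m$, with one variable for each vertex and subformula. The depth is the alternation depth, up to an additive constant. Here $f_v$ consists of conjunctions and disjunctions. Richer fixpoint logics lead to other monotone functions~\cite{HS}.

We use the following standard facts~\cite{AN,Mader}. Part (ii) reflects that winning strategies in a parity game stay in their winning region, and (iii) is Beki\'c's principle.

\begin{lemma}\label{lem:facts}
\begin{enumerate}
\item[(i)] The solution is a fixpoint of $F$. It is monotone in the values of frozen variables.
\item[(ii)] Freezing variables at their solution values does not change the solution.
\item[(iii)] Let $A$ be a set of variables in the highest non-empty level. The solution on $A$ is the least or greatest fixpoint, according to the type of that level, of the map that freezes $A$, solves the rest, and returns the $A$-part of $F$.
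\item[(iv)] The \emph{dual} system, with map $x\mapsto\neg F(\neg x)$ and with the types exchanged, has the complementary solution.
\end{enumerate}
\end{lemma}

\subsection{The Black-Box Model}

The algorithm knows the graph, the variables, and their levels and types. A \emph{query} names a vertex $v$ and an arbitrary argument for $f_v$, which has at most $3m$ bits. It returns the whole value of $f_v$. All other computation is free.

\begin{definition}
$Q(n,m,d)$ is the least worst-case number of queries with which a randomized algorithm finds, with probability at least $2/3$, the solution value of a given variable at \textnormal{\texttt{start}}. The instances are all systems of width $m$ and depth $d$ on control-flow graphs of structured programs with at most $n$ vertices.
\end{definition}

Many algorithms evaluate the equations on numbers or progress measures, with $\min$ and $\max$ in place of $\wedge$ and $\vee$. Such an evaluation at one vertex can be simulated by $3m+1$ queries, one per threshold. Our lower bounds thus apply to these evaluations too, at the loss of one factor $O(m)$. This includes evaluating a discounted Bellman operator, which is how the search in~\cite{Comin} consults a game.

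\section{Hard Structured Programs}\label{sec:lower}

Fix $n,m,d$ and let $K=\lceil20\log(4nm)\rceil$. Let $r\ge1$ and $h$ be integers with
\begin{equation}\label{eq:par}
0\le h\le d-2,\qquad 128K^2r\le m,\qquad (16Kr)^h\le n-2 .
\end{equation}
Put $g=8Kr$ and $\ell=\lfloor m/(16K)\rfloor$, so that $K\le g\le\ell$.

We build random systems $S_0,\dots,S_h$, which we call puzzles. The puzzle $S_j$ is a loop with $g$ branches, and its solution is reached in $r$ rounds. Each branch carries $r$ independent copies of $S_{j-1}$ on the same variables, one per round. Only a secret committee of $K$ branches matters in a round. The committees are disjoint, so in the solution no branch has to display more than one of its puzzles. An algorithm, however, does not know the committees. It will have to solve a quarter of the puzzles in every round.

\subsection{Keys, Locks and Votes}

A \emph{field} is a group of $2K$ variables, and its value is a subset of $[2K]$. The value is \emph{high} if it has more than $K$ elements. A \emph{key} is a subset with exactly $K$ elements, so there are at least $2^K$ keys. Every new key below is drawn uniformly and independently.

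We use two kinds of gates. A \emph{lock} has keys $k=(k_1,\dots,k_t)$ and a \emph{payload} $p$, which is a key or a bit. On fields $u=(u_1,\dots,u_t)$ it returns
\[
\Lock_{k\to p}(u)=
\begin{cases}
p&\text{if }u=k,\\
\top&\text{if }\sum_i|u_i|>tK,\\
\bot&\text{otherwise.}
\end{cases}
\]
It is monotone, because any $u$ strictly above $k$ has more than $tK$ elements.

A \emph{vote} has keys $w=(w_1,\dots,w_g)$, a \emph{committee} $C\subseteq[g]$ and a payload key $z$. For fields $u=(u_1,\dots,u_g)$ let $H=\{i:u_i\text{ is high}\}$, and put
\[
\Vote_{C,w\to z}(u)=
\begin{cases}
z&\text{if }|H|<g/2\text{ and }u_i\supseteq w_i\text{ for all }i\in C,\\
z&\text{if }|H|\ge g/2\text{ and }u_i\subseteq w_i\text{ for all }i\in C,\\
\bot&\text{otherwise, if }|H|<g/2,\\
\top&\text{otherwise, if }|H|\ge g/2.
\end{cases}
\]
On the down-set $|H|<g/2$ this is monotone with values in $\{\bot,z\}$. On the up-set $|H|\ge g/2$ it is monotone with values in $\{z,\top\}$. Hence a vote is monotone. If $u_i=w_i$ for all $i\in C$, it returns $z$ whatever the other fields are.

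A gate \emph{fires} if one of the cases that return the payload applies. Otherwise it returns a \emph{default} value, $\bot$ or $\top$, that depends only on the sizes of the fields. Locks are slice functions in the sense of Berkowitz~\cite{Berkowitz}. Hiding small random terms in a monotone function is familiar from lower bounds in learning theory~\cite{BBL}.

\subsection{Constructing the Puzzles}

The puzzle $S_j$ lives on the graph $G_j$ of a program fragment $P_j$. This graph is strongly connected, and control enters and leaves it at one vertex, the \emph{root}. The puzzle has depth $j+2$ and outermost type $\nu$, and only its transfer functions are random. The root owns an output field $O$. Its solution value is a key, the \emph{answer} of the puzzle.

\paragraph{A single statement.}
The fragment $P_0$ is one atomic statement. It plays the role of the quadratic example of Parys~\cite{Parys}. We need a random version with an answer, and construct one directly.

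The vertex owns fields $X_1,\dots,X_\ell$ on level 1, of type $\mu$, and fields $Y_1,\dots,Y_\ell,O$ on level 2. Draw keys $a_1,\dots,a_\ell,w$ and a uniform permutation $\pi$ of $[\ell]$. We call $\pi(k)$ the \emph{rank} of position $k$. A position $k$ is \emph{blocked} in a tuple $U$ of $\ell$ fields if $U_k$ is neither high nor equal to $a_k$. Let $e(Y)=|\{k:Y_k=a_k\}|$. The equations are $Y_k:=X_k$, $O:=\Lock_{(a_1,\dots,a_\ell)\to w}(Y)$ and
\begin{equation}\label{eq:base}
X_k:=
\begin{cases}
\bot&\text{if $Y$ has a blocked position, or $X$ has one before $k$,}\\
a_k&\text{otherwise, if $X_k$ is not high and }\pi(k)\le e(Y)+1,\\
\top&\text{otherwise.}
\end{cases}
\end{equation}

\begin{lemma}
These equations are monotone, and the answer is $w$.
\end{lemma}
\begin{proof}
Raising a field never blocks a position, so the first case of (\ref{eq:base}) is a down-set. Outside it, raising fields can only make $X_k$ high or decrease $e(Y)$. This can only change the value from $a_k$ to $\top$.

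Let $Y^t$ have $a_k$ in the positions of rank at most $t$, and $\top$ elsewhere. With $Y$ frozen at $Y^t$, iteration from $X=\bot$ fills the positions from left to right and ends in $X=Y^{t+1}$. The outer iteration therefore runs through $\top=Y^0,Y^1,\dots,Y^\ell=Y^{\ell+1}$. Thus $Y=(a_1,\dots,a_\ell)$ and $O=w$.\qed
\end{proof}

\paragraph{One more loop.}
For $j\ge1$, the fragment $P_j$ has $g$ branches:
\[
\texttt{while (*) \{ if (*) }P_{j-1}\texttt{ else if (*) }P_{j-1}\ \cdots\ \texttt{else }P_{j-1}\texttt{ \}}
\]
Its graph has the loop test $v_0$ as root, tests $b_1,\dots,b_{g-1}$, and $g$ copies of $G_{j-1}$ with roots $v_1,\dots,v_g$. The new edges are $v_0b_1$, $b_ib_{i+1}$, $b_iv_i$, $b_{g-1}v_g$ and $v_iv_0$. Hence $|G_j|=g(|G_{j-1}|+1)\le(16Kr)^j$.

For $i\in[g]$ and $s\in[r]$ draw an independent copy $S^{i,s}$ of $S_{j-1}$, and let $w_{i,s}$ be its answer. The $r$ copies with the same $i$ share the vertices and variables of branch $i$. We call these variables \emph{old}. Draw keys $z_1,\dots,z_r,w$ and a uniform tuple $C_1,\dots,C_r$ of disjoint $K$-element subsets of $[g]$. The root $v_0$ owns fields $X_1,\dots,X_r$, $Y_1,\dots,Y_r$ and $O$. The equations are as follows.
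\begin{enumerate}
\item Every vertex of branch $i$ gets $r$ new variables, its \emph{selector}. If the selector is $\{s\}$, the vertex updates its old variables as in $S^{i,s}$. If the selector is empty it sets them to $\bot$, and if the selector has two or more elements it sets them to $\top$.
\item The vertex $v_i$ computes bit $s$ of its selector from the fields of $v_0$:
\[
\sel_{i,s}:=\Lock_{z_s\to[i\in C_s]}(X_s)\ \wedge\ \bigwedge_{t<s}\Lock_{z_t\to[i\notin C_t]}(Y_t),
\]
where brackets denote truth values. Every other vertex of the branch copies the selector from a successor that is closer to $v_i$.
\item The test $b_i$ holds copies of the output fields of $v_i,\dots,v_g$, taken from its successors. Let $u=(u_1,\dots,u_g)$ be the copies at $b_1$.
\item The root $v_0$ sets
\begin{align*}
X_s&:=\Vote_{C_s,(w_{1,s},\dots,w_{g,s})\to z_s}(u),\\
Y_s&:=X_s\text{ if $s=1$ or }Y_{s-1}\ne\bot,\text{ and $\bot$ otherwise},\\
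O&:=\Lock_{(z_1,\dots,z_r)\to w}(Y).
\end{align*}
\end{enumerate}
All these equations are monotone. The fields $Y_s$ form a new outermost level, of type $\mu$. All other new variables join level $j+1$, of type $\nu$.

\begin{lemma}\label{lem:loop}
The solution of this system has $O=w$.
\end{lemma}
\begin{proof}
Freeze $X$ and $Y$ and solve the rest. By Lemma~\ref{lem:facts}(i), all selectors of branch $i$ equal $\sel_i$, and $u_i$ equals the output field of $v_i$. If $\sel_i=\{s\}$, then by Lemma~\ref{lem:facts}(ii) the old variables of the branch carry the solution of $S^{i,s}$, so $u_i=w_{i,s}$. Let $\Phi_Y(X)$ be the resulting tuple of votes.

For $0\le t\le r$ let $Z^t=(z_1,\dots,z_t,\bot,\dots,\bot)$ and $t'=\min\{t+1,r\}$. We claim that for $Y=Z^t$ and $s\le t'$,
\begin{equation}\label{eq:round}
X_1=z_1,\ \dots,\ X_{s-1}=z_{s-1},\ X_s\supseteq z_s\quad\Longrightarrow\quad\Phi_Y(X)_s=z_s .
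\end{equation}
Take $i\in C_s$, so that $i$ lies in no other committee.
\begin{itemize}
\item A bit $s'<s$ of $\sel_i$ is 0, because $X_{s'}=z_{s'}$ and $i\notin C_{s'}$.
\item A bit $s'>s$ is 0, because $Y_s\in\{z_s,\bot\}$ and $i\in C_s$.
\item Bit $s$ is 1, because $X_s$ is $z_s$ or high, and $Y_{s'}=z_{s'}$ for all $s'<s$.
\end{itemize}
Thus $u_i=w_{i,s}$ for all $i\in C_s$, which proves (\ref{eq:round}).

Now freeze only $Y=Z^t$. By Lemma~\ref{lem:facts}(iii), $X$ takes the greatest fixpoint $X^*$ of $\Phi_Y$. By (\ref{eq:round}) we have $Z^{t'}\le\Phi_Y(Z^{t'})$, so $X^*\ge Z^{t'}$. Applying (\ref{eq:round}) to $X^*$ for $s=1,\dots,t'$ in turn gives $X^*_s=z_s$. The equations for $Y$ therefore map $Z^t$ to $Z^{t'}$. The least fixpoint is $Z^r$, and $O=w$.\qed
\end{proof}

We let $S_j$ be the dual of this system. It has outermost type $\nu$, and its answer is the complement of $w$, again a key. From now on a key and its complement count as the same secret. Each gate is read in the coordinates in which it was defined.

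\paragraph{The whole program.}
Put $c=\lfloor(n-2)/(16Kr)^h\rfloor$ copies of $P_h$ in sequence between \texttt{start} and \texttt{stop}. They carry independent copies of $S_h$, with output fields $O_i$ and answers $w_i$. Draw keys $k_1,\dots,k_c$ and a uniform bit $\beta$. Give the $i$-th root a field $A_i$ and give \texttt{start} a variable $B$, all on level 1, with
\begin{gather*}
A_c:=\Lock_{w_c\to k_c}(O_c),\qquad
A_i:=\Lock_{(w_i,k_{i+1})\to k_i}(O_i,A_{i+1})\quad(i<c),\\
B:=\Lock_{k_1\to\beta}(A_1).
\end{gather*}
By Lemma~\ref{lem:facts}(i) and (ii), the solution has $B=\beta$.

The graph has at most $n$ vertices, and the depth is $h+2\le d$. A vertex owns at most $4\ell$ fields, which take at most $m/2$ variables. It also owns at most $hr\le Kr\le m/2$ selector bits. So the width is at most $m$. Over all heights there are at most $2c(gr)^h\le2n^2$ copies of puzzles. Hence there are at most $2n^2m$ votes and $3n^2m$ keys.

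\subsection{Counting the Queries}

Let
\[
T=c\cdot\frac{\ell^2}{16}\cdot\Big(\frac{rg}{4}\Big)^h\le n^2m^2 ,
\]
and fix a deterministic algorithm that makes at most $q<T$ queries. The selectors in a query, read from the outermost loop inwards, determine the copies whose equations are evaluated. We say that the query is \emph{addressed} to these copies. It is addressed to at most one copy of $S_0$. Only gates that are evaluated can fire.

A query \emph{shows} a key if one of its fields equals that key or its complement. It \emph{releases} keys in three ways:
\begin{itemize}
\item a lock that fires releases its payload, if this is a key;
\item a vote that fires releases its payload and all its $g$ keys;
\item a copy of $S_0$ releases $a_k$ if the second case of (\ref{eq:base}) applies to $k$.
\end{itemize}
A key is \emph{guessed} if some query shows it and no earlier query has released it. The next three lemmas bound the three ways in which the algorithm can be lucky.

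\begin{lemma}\label{lem:guess}
A given key is guessed with probability at most $3mq\,2^{-K}$.
\end{lemma}
\begin{proof}
Call the key $\kappa$. Modify the system so that every gate in which $\kappa$ occurs always returns its default. If $\kappa$ is a key $a_k$ of a copy of $S_0$, also let all tests of equality with $a_k$ fail, and replace the output $a_k$ by $\bot$. The modified system does not depend on $\kappa$. It agrees with the real one on every query that neither shows nor releases $\kappa$.

So if $\kappa$ is guessed, the first query that shows it also occurs in the run on the modified system. That run is independent of $\kappa$. Its fields and their complements take at most $3mq$ values, while $\kappa$ is uniform among at least $2^K$ keys.\qed
\end{proof}

Call a copy of $S_0$ \emph{fast} if all of $a_1,\dots,a_\ell$ are released within the first $q_0=\lfloor\ell^2/16\rfloor$ queries addressed to it.

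\begin{lemma}\label{lem:fast}
The probability that no key is guessed and a given copy of $S_0$ is fast is at most $2^{-K}$.
\end{lemma}
\begin{proof}
Fix all random choices except the permutation $\pi$ of this copy, and consider a run in which no key is guessed. Suppose that the keys $a_k$ released so far are those of ranks $1,\dots,t$. Let $(X,Y)$ be the next query addressed to the copy. Then $e(Y)\le t$.

If $Y$ has a blocked position, (\ref{eq:base}) returns only $\bot$. Otherwise let $k$ be the first blocked position of $X$, or $\ell+1$ if there is none. Positions after $k$ return $\bot$. A position before $k$ is either high and returns $\top$, or shows its key and so has one of the known ranks $1,\dots,t$. Position $k$ either has a known rank, or releases a new key, or returns $\top$. A new key is released only if $\pi(k)=t+1$.

By induction, the keys are released one at a time and in the order of their ranks. Moreover, each reply is determined by the past and by whether the query releases a new key. So if the copy is fast, the indices of its $\ell$ releasing queries determine $\pi$. The probability is therefore at most
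\[
\binom{q_0}{\ell}\Big/\ell!\ \le\ \Big(\frac{\mathrm e^2q_0}{\ell^2}\Big)^{\ell}\le2^{-\ell}\le2^{-K}.
\]
\qed
\end{proof}

Call a vote \emph{early} if it fires, and fewer than $g/4$ of its keys $w_{1,s},\dots,w_{g,s}$ were released before the query in which it first fires.

\begin{lemma}\label{lem:early}
The probability that no key is guessed and a given vote is early is at most $q\,(6/7)^K$.
\end{lemma}
\begin{proof}
Fix all random choices except the committee $C_s$ of this vote. Then $C_s$ is a uniform $K$-element subset of the indices outside the other committees. There are at least $7g/8$ such indices.

The committee occurs only in the vote and in locks with key $z_s$. Modify the system so that these gates always return their defaults. The modified run does not depend on $C_s$. Only the vote can release $z_s$. Hence, if no key is guessed, none of these locks fires before the vote does. The query in which the vote first fires then occurs in the modified run as well.

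For a query of the modified run that evaluates the vote on fields $u$, put
\[
D=\begin{cases}[g]\setminus H&\text{if }|H|\ge g/2,\\ H\cup\{i:u_i=w_{i,s}\}&\text{if }|H|<g/2.\end{cases}
\]
The real vote can fire on $u$ only if $C_s\subseteq D$. If the vote is early and no key is guessed, its first firing query shows fewer than $g/4$ of the keys $w_{i,s}$, so $|D|\le3g/4$. There are at most $q$ sets $D$, and they are independent of $C_s$. One of size at most $3g/4$ contains $C_s$ with probability at most $(6/7)^K$.\qed
\end{proof}

Call a run \emph{regular} if no key is guessed, no copy of $S_0$ is fast and no vote is early. Since $(6/7)^{20}<2^{-4}$, Lemmas~\ref{lem:guess}--\ref{lem:early} show that a run is irregular with probability at most
\[
12\,(nm)^4\,(6/7)^K\le12\,(nm)^4\,(4nm)^{-4}<1/6 .
\]
A copy of a puzzle is \emph{opened} when the lock that computes its output field fires.

\begin{lemma}\label{lem:count}
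If a regular run opens a copy of $S_j$, then it addresses at least $(\ell^2/16)(rg/4)^j$ queries to the copies of $S_0$ within that copy.
\end{lemma}
\begin{proof}
Opening a copy of $S_0$ shows all its keys $a_k$, so they were released. The copy is not fast, and this proves the case $j=0$.

For $j\ge1$, opening shows $z_1,\dots,z_r$, so all $r$ votes have fired. Before vote $s$ first fired, at least $g/4$ of the keys $w_{i,s}$ were released. Until then, the only way to release $w_{i,s}$ is to open $S^{i,s}$. Thus at least $rg/4$ different copies of $S_{j-1}$ were opened. No query counts for two of them, and the claim follows by induction.\qed
\end{proof}

Suppose that the lock for $B$ fires in a regular run. Then the locks for $A_1,\dots,A_c$ have fired, so all $c$ copies of $S_h$ were opened. By Lemma~\ref{lem:count} this takes at least $T>q$ queries, which is impossible. So the lock for $B$ fires with probability less than $1/6$. Until it fires, the run does not depend on $\beta$. The algorithm therefore outputs $\beta$ with probability less than $1/2+1/6$.

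By averaging, the same holds for randomized algorithms, and $Q(n,m,d)\ge T$. Substituting $c\ge n/(6(16Kr)^h)$, $\ell\ge m/(32K)$ and $rg/4=2Kr^2$ gives:

\begin{theorem}\label{thm:lower}
Let $K=\lceil20\log(4nm)\rceil$. For all integers $r\ge1$ and $h$ that satisfy \textnormal{(\ref{eq:par})},
\[
Q(n,m,d)\ \ge\ \frac{n\,m^2}{2^{17}K^2}\Big(\frac r8\Big)^h .
\]
\end{theorem}

\section{Computing the Solution}\label{sec:upper}

We now match Theorem~\ref{thm:lower} with two deterministic algorithms. The first uses the structure of the graph, and the second ignores it.

\subsection{Reducible Flow Graphs}

We iterate along a hierarchy of strongly connected components, as in Bourdoncle's strategies for data-flow analysis~\cite{Bourdoncle}. As in~\cite{EL}, old approximations are reused. Reducibility keeps the hierarchy shallow.

\begin{lemma}\label{lem:pivot}
Every strongly connected subgraph $R$ of a reducible flow graph has a vertex $p$ such that all strong components of $R-p$ have at most $|R|/2$ vertices.
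\end{lemma}
\begin{proof}
Consider the vertices of $R$ that dominate more than half of $R$. One exists by reducibility. Any two dominate a common vertex, so they form a chain. Let $p$ be the one that is dominated by all of them.

Suppose that a strong component $R'$ of $R-p$ has more than $|R|/2$ vertices. Some $y\in R'$ dominates $R'$. Then $y$ strictly dominates $p$, so it can be reached from \texttt{start} without passing $p$. The same then holds for all of $R'$. But $p$ dominates more than half of $R$, and hence a vertex of $R'$, a contradiction.\qed
\end{proof}

The strong components of the graph are \emph{regions}. For every region $R$ choose a \emph{pivot} $p$ as in Lemma~\ref{lem:pivot}. The strong components of $R-p$ are again regions, the \emph{children} of $R$. Order them so that edges lead only from later to earlier children. Every vertex is the pivot of exactly one region and lies in at most $\lambda=\lfloor\log n\rfloor+1$ regions.

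For a region $U$, the procedure $\Solve_j(U)$ returns the solution for the variables of $U$ on levels $1,\dots,j$, all other variables being frozen. For $j=1$ it iterates from $\bot$ or $\top$ and evaluates $f_v$ again only when an input has changed. This takes at most $4m|U|$ queries. For $j>1$ we may assume by duality that level $j$ has type $\nu$.

\begin{Algorithm}[$\Solve_j(U)$ for $j>1$]
Keep a vector $x$ of values, initially $\top$ on all variables that are not frozen. Call $\Refine(U)$ and return $x$. For a region $R$ with pivot $p$, $\Refine(R)$ repeats the following steps until $x_p$ stays unchanged.
\begin{enumerate}
\item Call $\Refine$ on the children of $R$, in order.
\item Call $\Solve_{j-1}(R)$ with everything else frozen at $x$. Let $y$ be the vector obtained from $x$ by substituting the result.
\item On levels $1,\dots,j$, set $x_p:=x_p\wedge f_p(y)$.
\end{enumerate}
\end{Algorithm}

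\begin{lemma}
When $\Refine(R)$ returns, $x$ agrees on $R$ with the solution $x^*$ obtained by freezing all variables outside $R$ at their values in $x$.
\end{lemma}
\begin{proof}
We use induction on $j$ and on $|R|$. The vector $x$ only decreases, and it changes on $R$ only during calls of $\Refine(R)$. So at the start of a call, $x$ on $R$ is either $\top$ or the solution for outside values at least as large as the present ones. In both cases $x\ge x^*$.

By induction, the order of the children and Lemma~\ref{lem:facts}(ii), step 1 solves $R-p$ with $p$ frozen at $x_p\ge x_p^*$. This keeps $x\ge x^*$. Step 2 gives $y\ge x^*$, so $f_p(y)\ge x^*_p$, and step 3 keeps $x\ge x^*$ as well.

In the last iteration we have $x_p\le f_p(y)$. Below level $j$ this says $x_p\le y_p$. By Lemma~\ref{lem:facts}(ii), $x$ and $y$ both solve the levels below $j$ on $R-p$. They do so with the same values on level $j$, and with $p$ frozen at $x_p$ and at $y_p$ respectively. Hence $x\le y$.

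On level $j$ we now have $x=F(x)\le F(y)$ on $R-p$, and $x\le F(y)$ at $p$. So the level-$j$ part of $x$ is a post-fixpoint of the map whose greatest fixpoint defines $x^*$. Thus $x=x^*$ on level $j$. Then $y=x^*$, and $x^*\le x\le y$ gives $x=x^*$.\qed
\end{proof}

It remains to count the queries of $\Solve_j(U)$. Each call of $\Refine(R)$ has one iteration that leaves $x_p$ unchanged. Over all calls, at most $m$ iterations change it. So $R$ has at most $m$ more iterations than its parent, and at most $1+m\lambda\le2m\lambda$ in total. If $\Solve_{j-1}$ makes at most $\gamma\ge1$ queries per vertex, then $\Solve_j(U)$ makes at most
\[
\sum_{R\subseteq U}2m\lambda\,(\gamma|R|+1)\le4m\lambda^2\gamma\,|U|
\]
queries. Applying $\Solve_d$ to the strong components of the graph, sinks first, we obtain:

\begin{theorem}\label{thm:red}
A system of width $m$ and depth $d$ on a reducible flow graph with $n$ vertices and out-degree at most two can be solved with $n(4m)^d(\log n+1)^{2d-2}$ queries.
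\end{theorem}

\subsection{Arbitrary Digraphs}

Let $N=nm$. We use a theorem of Hausmann and Schr\"oder~\cite[Theorem~5.3]{HS}, with the universal graphs obtained from the succinct trees of Jurdzi\'nski and Lazi\'c~\cite{JL}. For fixed $d$, it reads as follows in our notation.

There is a set $\Lambda$ of size $N(\log4N)^{O(d)}$ with binary relations $\to_1,\dots,\to_d$, all independent of the transfer functions. For a set $W$ of pairs $(\xi,t)$, where $\xi$ is a variable and $t\in\Lambda$, put
\[
W^t=\{\xi:(\xi,t')\in W\text{ for some $t'$ with }t\to_{\mathrm{level}(\xi)}t'\}.
\]
Then $\xi$ is true in the solution if and only if some pair $(\xi,t)$ lies in the greatest fixpoint of $W\mapsto\{(\xi,t):\xi\in F(W^t)\}$.

Compute this fixpoint by iteration from the top, and store all replies. Each set $W^t$ only shrinks. So for given $v$ and $t$, the function $f_v$ is needed on at most $3m+1$ arguments. The total is at most $(3m+1)\,n\,|\Lambda|$, which proves:

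\begin{theorem}\label{thm:gen}
For fixed $d$, a system of width $m$ and depth $d$ on any digraph with $n$ vertices and out-degree at most two can be solved with $n^2m^2(\log4nm)^{O(d)}$ queries.
\end{theorem}

\subsection{Combining the Bounds}

\begin{theorem}\label{thm:main}
Fix $d\ge2$. For all $n\ge3$ and $m\ge1$, the black-box complexity $Q(n,m,d)$ is within a factor $(\log4nm)^{O(d)}$ of $\min\{nm^d,\,n^2m^2\}$.
\end{theorem}
\begin{proof}
Theorems~\ref{thm:red} and~\ref{thm:gen} give the upper bound. For the lower bound there are three cases.

If $m<128K^2$, it suffices to show $Q=\Omega(n)$. Take a straight-line program with one variable per vertex, which is the disjunction of its successor's variable and a hidden constant. The value at \texttt{start} is the disjunction of $n$ hidden bits, and this needs $\Omega(n)$ queries.

Now let $m\ge128K^2$. If $d=2$ or $(16K)^{d-2}>n-2$, then the minimum is at most $nm^2K^{O(d)}$, and Theorem~\ref{thm:lower} with $h=0$ and $r=1$ suffices.

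Otherwise let $h=d-2$, and let $r\ge1$ be the largest integer that satisfies (\ref{eq:par}). Then
\[
2r\ge\min\Big\{\frac{m}{128K^2},\ \frac{(n-2)^{1/h}}{16K}\Big\},
\]
so $(r/8)^h\ge\min\{m^{d-2},n\}/K^{O(d)}$. Theorem~\ref{thm:lower} gives the claim.\qed
\end{proof}

\begin{corollary}\label{cor:price}
Fix $0<\varepsilon\le1$.
\begin{enumerate}
\item[(a)] Fix $d\ge3$. If $Q(n,m,d)\le n^{2-\varepsilon}(\log n)^{O(1)}\varphi(m)$ for all $n\ge3$ and all $m$, then $\varphi(m)\ge m^{2+\varepsilon(d-2)-o(1)}$. For $\varepsilon=1$ this is $m^{d-o(1)}$.
\item[(b)] If $Q(n,m,d)\le n^{2-\varepsilon}\varphi(m)$ for all $n$, $m$ and $d\le m$, then $\varphi(m)\ge2^{\Omega(m^{\varepsilon/3})}$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), take $n=m^{d-2}$ in Theorem~\ref{thm:main}.

For (b), let $m$ be large, $\delta=\varepsilon/3$ and $n=2^{\lfloor m^\delta\rfloor}$. Then $K=\Theta(m^\delta)$. Take $r=\lfloor m/(128K^2)\rfloor=\Theta(m^{1-2\delta})$, so that $16Kr=\Theta(m^{1-\delta})$. Let $h$ be the largest integer with $(16Kr)^h\le n-2$, and let $d=h+2\le m$. Since $m=n^{o(1)}$,
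\[
(r/8)^h=n^{(1-2\delta)/(1-\delta)-o(1)}\ge n^{1-\varepsilon/2-o(1)}.
\]
Theorem~\ref{thm:lower} gives $Q(n,m,d)\ge n^{2-\varepsilon/2-o(1)}$. Hence $\varphi(m)\ge n^{\varepsilon/2-o(1)}$.\qed
\end{proof}

\section{Conclusion}\label{sec:concl}

For every fixed depth $d\ge2$, we have determined the black-box cost of model checking structured programs up to polylogarithmic factors. Biedl, Fischmeister and Kumar~\cite{BFK} compared an algorithm that is linear in the program, with a very large dependence on the formula, against a quadratic one with a smaller dependence. For black-box algorithms a choice of this kind cannot be avoided, even though the DAG-width is at most three.

Two questions remain open. First, our hard transfer functions rely on their keys being hidden, so we prove no time bound for explicitly given formulas. Corollary~\ref{cor:price} shows that an algorithm with running time $n^{2-\varepsilon}m^{O(1)}$ would have to use more than the monotonicity of the equations and the shape of the program. Does such an algorithm exist? Second, our bounds differ by a factor $(\log4nm)^{O(d)}$, which becomes large when $d$ grows with $n$. It would be interesting to find the exact trade-off in that range.

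\end{document}
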